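# Joint Queue-Length Distribution for the Non-Preemptive Multi-Level M/M/c Priority Queue with Priority Upgrades

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exact solution is obtained for the stationary joint queue-length distribution of the non-preemptive M/M/$c$ priority queue in which waiting clients are independently upgraded to higher levels, as happens when patients deteriorate. The number of levels is arbitrary. So are the exponential upgrade rates, provided that every level below the highest has a positive total rate. All levels share one service rate, and the traffic intensity is below unity. The joint probability generating function is given by an ordered product of explicit operators. These are evaluated by Abel–Gontcharoff interpolation, with nodes supplied by the M/M/1 busy-period transform. For each fixed length of the highest-priority queue, the truncation error decays faster than geometrically, uniformly in the traffic intensity. We also obtain the mean queue lengths and the exact tail of the highest-priority queue, and prove that the generating function is neither algebraic nor D-finite. The solution extends to abandonment at a common exponential rate.

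*MSC classification:* Primary 90B22; secondary 60K25, 30E05.

## 1. Introduction

This work determines the joint queue-length distribution of a multi-level priority queue in which the priority of a client can rise while that client waits. For fixed priorities, Zuk and Kirszenblat [20] recently extended the two-level solution of Cohen [1] to any number of levels, and found the joint probability generating function (PGF) to be a product of algebraic factors. They cautioned that this closed form might be lost under a more elaborate queue discipline. Their motivating application, the hospital emergency department, calls for just such a discipline, because patients deteriorate in the waiting room and are triaged again. Surgical and transplant waiting lists behave in the same way.

The resulting model is known as the priority queue with upgrades, transfers or self-generated priorities. Wang [16] studied a two-level version for patient queues. Xie, He and Zhao [17, 18] and He, Xie and Zhao [6] treated many levels, and obtained stability conditions, bounds on the stationary distribution and geometric tail decay. Xie et al. [19] studied the two-level case computationally. Gómez-Corral et al. [3] and Drekic et al. [2] applied matrix-analytic algorithms to finite or truncated versions, and the recent work of Khokhar et al. [8] likewise concerns two levels and finite capacity. Hu et al. [7] addressed scheduling through a fluid model.

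Exact results exist for related disciplines. These include fixed preemptive priorities on one server [14], the jump of an entire low-priority queue at once [11], and priority that accumulates deterministically [15]. Some of the works cited allow features that we exclude, such as unequal service rates. However, we know of no explicit stationary distribution for an unbounded queue with independent upgrades, even for two levels and a single server.

The obstacle is that the rate of upgrades is proportional to the queue length. The functional equation for the PGF is therefore a partial differential equation, and it has no algebraic kernel whose roots could be substituted. We solve this equation for any number of levels, under assumption (1) below. The product formula of [20] survives, but its factors become non-commuting operators (Theorem 1). The PGF is no longer algebraic, or even D-finite (Theorem 2). We also give the exact tail of the highest-priority queue (Theorem 3), include abandonment at a common rate (Theorem 4), and bound the error of a finite computation (Theorem 5).

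Three ingredients are borrowed. The successive aggregation of the highest levels comes from [20], and our starting point is that it remains valid when clients move only upwards. Substituting a matrix root into a generating function is a standard device of matrix-analytic theory [12]. The interpolation polynomials are those of Gontcharoff [4], which Lefèvre and Picard applied to epidemics and boundary-crossing problems [9, 13]. The new step is the operator identity (16), which turns the equation for each additional level into a triangular interpolation problem.

There are $c$ servers and $K\ge2$ priority levels, with level 1 the highest. Service times are exponential with rate $\mu$, and we choose the unit of time so that $c\mu=1$. The Poisson arrival rate at level $k$ then equals the level traffic intensity $r_k\ge0$, and $r=\sum_k r_k$. Each waiting client at level $k$ moves to level $j<k$ at rate $\theta_{kj}\ge0$, independently of the others. A server that becomes free takes a client from the highest occupied level. Except in Section 3.3, we assume that

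$$
r<1,\qquad r_K>0,\qquad \theta_k\equiv\sum_{j<k}\theta_{kj}>0\quad(k=2,\dots,K). \tag{1}
$$

Section 2 sets up the balance equations. Section 3 presents the PGF and its consequences. Section 4 explains how the joint probability mass function (PMF) is computed, and Section 5 gives some checks. Section 6 concludes, and the longer proofs are in the Appendices.

## 2. Stationary Balance Equations

Upgrades do not change the total number of clients, which behaves as in the ordinary M/M/$c$ queue. In particular, the no-wait probability $P_{\rm NW}$ is given by Erlang's delay formula. Let $\mathbf n=(n_1,\dots,n_K)$ count the waiting clients, and let $P(\mathbf n)$ be its stationary PMF given that all servers are busy. The unconditional PMF is

$$
P_{\rm full}(\mathbf n)=P_{\rm NW}\,\delta(\mathbf n)+(1-P_{\rm NW})P(\mathbf n),
$$

where $\delta(\mathbf n)$ is the indicator of $\mathbf n=\mathbf 0$.

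The all-busy states are entered and left only through $\mathbf n=\mathbf 0$. Hence $P$ is the stationary law of the chain in which every arrival joins the queue and service opportunities occur at unit rate. With $\theta_1=0$, unit vectors $\mathbf e_k$, and $P=0$ outside $\mathbb N_0^K$, we have

$$
\begin{aligned}
\Big(1+r+\sum_k n_k\theta_k\Big)P(\mathbf n)={}&\delta(\mathbf n)P(\mathbf n)+\sum_k\Big[r_kP(\mathbf n-\mathbf e_k)+\prod_{j<k}\delta_{0n_j}\cdot P(\mathbf n+\mathbf e_k)\Big]\\
&+\sum_{j<k}(n_k+1)\theta_{kj}P(\mathbf n+\mathbf e_k-\mathbf e_j).
\end{aligned}\tag{2}
$$

The total $n_1+\dots+n_K$ is an M/M/1 queue length. The stationary law is therefore unique, the total is geometric with ratio $r$, and $P_0\equiv P(\mathbf 0)=1-r$.

Define $a_K,\dots,a_2$ successively by

$$
\theta_ka_k=r_k+\sum_{i>k}a_i\theta_{ik},\qquad\text{and set}\quad\alpha=\sum_{k=2}^Ka_k. \tag{3}
$$

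Thus $a_k$ would be the mean population of level $k$ if nobody were served.

Let $G(\mathbf z)=\sum_{\mathbf n}P(\mathbf n)z_1^{n_1}\cdots z_K^{n_K}$. Sorting the states by their highest occupied level gives

$$
G(\mathbf z)=P_0+\sum_{k=1}^Kz_kh_k(z_k,\dots,z_K), \tag{4}
$$

which defines the functions $h_k$. For $k=2,\dots,K+1$, we put

$$
G_k=P_0+\sum_{j\ge k}z_jh_j,\qquad R_k=P_0+\sum_{j\ge k}h_j. \tag{5}
$$

Here $G_k=G(0,\dots,0,z_k,\dots,z_K)$ describes the states in which levels $1,\dots,k-1$ are empty, and $R_k$ describes what remains of these states after a service opportunity. We also write $G=\sum_{\ell\ge0} z_1^\ell\, g_\ell(z_2,\dots,z_K)$.

Let $\mathcal E_k$ be the algebra of entire functions of exponential type in $z_k,\dots,z_K$. These are the power series whose coefficients of total degree $n$ have absolute sum at most $C\sigma^n/n!$, for some $C$ and $\sigma$. The space $\mathcal E_{K+1}$ consists of the constants.

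**Lemma 1.** *The function $G$ is holomorphic on $\{|z_1|<1/r\}\times\mathbb C^{K-1}$. Moreover, $g_\ell\in\mathcal E_2$, and $G_k,R_k\in\mathcal E_k$ for $k\ge2$.*

*Proof.* We use a comparison in the spirit of [18]. Start the chain empty, and let each client continue to be upgraded fictitiously after leaving the queue. The clients, real or fictitious, who have not yet reached level 1 form an M/G/$\infty$ population. Its size is Poisson with mean at most $\alpha$. Hence $M=n_2+\dots+n_K$ satisfies $\Pr(M\ge n)\le\alpha^n/n!$ in the steady state, which proves the second assertion.

It follows that $\mathsf E\,t^M<\infty$ for every $t>0$. Also, $\mathsf E\,\rho^{n_1}<\infty$ for $0<\rho<1/r$. Hölder's inequality now gives the first assertion. ∎

Summing (2) against the powers of $\mathbf z$ yields

$$
\sum_kr_k(z_k-1)G+\sum_{j<k}\theta_{kj}(z_j-z_k)\frac{\partial G}{\partial z_k}+\sum_k(1-z_k)h_k=0. \tag{6}
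$$

## 3. Probability Generating Function

Fix $k\in\{2,\dots,K\}$. Let $B_k$ be the lower-triangular matrix, indexed by $k,\dots,K$, with diagonal entries $\theta_i$ and entries $-\theta_{ij}$ below the diagonal. For functions of $\mathbf z=(z_k,\dots,z_K)$, define

$$
D_k=\sum_{i\ge k}(B_k\mathbf z)_i\frac{\partial}{\partial z_i},\qquad S_k=\sum_{i\ge k}\frac{\partial}{\partial z_i},\qquad \Lambda_k(\mathbf z)=\sum_{i\ge k}a_iz_i. \tag{7}
$$

We use the same symbols when the variable is called $\mathbf w$.

Following [20], we merge the highest $k-1$ levels by setting $z_1=\dots=z_{k-1}=x$. We also shift the other variables, writing $z_i=x+w_i$ for $i\ge k$. Let $\Gamma(x,\mathbf w)$ denote $G$ in these coordinates.

Upgrades within the merged block drop out of (6), and the remaining upgrades contribute $-D_k\Gamma$. By (4), we have $x\sum_{j<k}h_j=\Gamma-G_k$. Multiplying (6) by $x$ therefore gives

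$$
\mathcal K_k\Gamma=G_k(x\mathbf 1+\mathbf w)-xR_k(x\mathbf 1+\mathbf w), \tag{8}
$$

where $\mathbf 1=(1,\dots,1)$ and

$$
\mathcal K_k=(1-x)(1-rx)+x\Big(\sum_{i\ge k}r_iw_i-D_k\Big). \tag{9}
$$

The strategy is as follows. The factor $e^{-\Lambda_k}$ removes the term $\sum_i r_iw_i$ from (9). What remains is a quadratic in $x$ with the operator $D_k$ in one coefficient. We substitute an operator root of this quadratic for $x$, which eliminates $\Gamma$ and relates $G_k$ to $R_k$. The levels can then be added one at a time, starting from the lowest.

For $s\ge0$, the smaller root of $(1-x)(1-rx)=sx$ is

$$
\varphi(s)=\frac{2}{1+r+s+\sqrt{(1+r+s)^2-4r}}=\int_0^\infty e^{-st}b(t)\,dt, \tag{10}
$$

where $b$ is the M/M/1 busy-period density. The corresponding operator is

$$
\varphi(D_k+s)f(\mathbf z)=\int_0^\infty e^{-st}f(e^{-tB_k}\mathbf z)\,b(t)\,dt. \tag{11}
$$

On the homogeneous polynomials of any given degree, $D_k$ is a finite triangular matrix. Its diagonal entry at the monomial $\mathbf z^{\mathbf m}$ is $\sum_i m_i\theta_i$, and (11) is the usual function of this matrix. Now define

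$$
\mathcal I_{k,s}=\sum_{j=0}^\infty\frac{\varphi(D_k+s)^j\,S_k^j}{j!},\qquad \mathcal A_{k,s}f=\mathcal I_{k,s}\big(e^{-\Lambda_k}f\big). \tag{12}
$$

**Lemma 2.** *For $s\ge0$, the operators $\mathcal I_{k,s}$ and $\mathcal A_{k,s}$ are bijections of $\mathcal E_k$, and*

$$
\mathcal A_{k,s}^{-1}f=e^{\Lambda_k}\sum_{p=0}^\infty(I-\mathcal I_{k,s})^pf. \tag{13}
$$

*On compact sets, the $p$-th term is $O(C^p/p!)$ for some $C$. The inverse may be applied term by term to the expansion of $f$ in homogeneous polynomials.*

The proof is in Appendix A. Let $\Delta_kf=(f-f|_{z_k=0})/z_k$, put $\mathcal M_{K+1}=I$, and define for $k=2,\dots,K$

$$
\begin{aligned}
\mathcal M_k&=\mathcal A_{k,0}^{-1}\,\varphi(D_k)\,\mathcal A_{k,0},\\
\mathcal T_k&=\mathcal A_{k,\theta_k}^{-1}\,\Delta_k\,\mathcal A_{k,0}\,(z_k-\mathcal M_{k+1}),\\
\mathcal U&=r_1+\sum_{i\ge2}\theta_{i1}\frac{\partial}{\partial z_i}.
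\end{aligned}\tag{14}
$$

The operator $\mathcal T_k$ maps $\mathcal E_{k+1}$ into $\mathcal E_k$. None of these operators involves an unknown constant or function.

**Theorem 1.** *Under assumption (1), for every $\ell\ge0$,*

$$
\boxed{\;\sum_{n_2,\dots,n_K}P(\ell,n_2,\dots,n_K)\,z_2^{n_2}\cdots z_K^{n_K}=(1-r)\,(\mathcal M_2\,\mathcal U)^\ell\,\mathcal M_2\,\mathcal T_2\mathcal T_3\cdots\mathcal T_K\,1.\;} \tag{15}
$$

*Moreover, $R_k=(1-r)\mathcal T_k\cdots\mathcal T_K1$ and $G_k=\mathcal M_kR_k$ for $k=2,\dots,K$.*

The derivation is in Appendix B. Its central step is the identity

$$
\mathcal A_{k,0}\,(z_k-\mathcal M_k)=z_k\,\mathcal A_{k,\theta_k}, \tag{16}
$$

which solves the equation $(z_k-\mathcal M_k)R_k=(z_k-\mathcal M_{k+1})R_{k+1}$ explicitly.

This also shows how (15) is related to the fixed-priority result. Replace $\mathcal M_k$ by the scalar $1/\zeta_+$, where $\zeta_+$ is the larger quadratic root that [20] associates with merging levels $1,\dots,k-1$. Replace $\mathcal T_k$ by the ratio $(z_k-\mathcal M_{k+1})/(z_k-\mathcal M_k)$, and $\mathcal U$ by $r_1$. Then (15) becomes the product formula of [20], with the variables numbered in the opposite order.

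### 3.1. Exclusively-Low Probabilities

For $k=K$ there is only one variable. Write $\theta=\theta_K$, $a=r_K/\theta$ and $x_n=\varphi(n\theta)$. Since $D_Kz^n=n\theta z^n$, Taylor's theorem reduces (12) to

$$
\mathcal I_{K,s}f(z)=\sum_{n=0}^\infty f^{(n)}\big(\varphi(s+n\theta)\big)\frac{z^n}{n!}.
$$

The formula $R_K=(1-r)\mathcal T_K1$ then reads

$$
\big(e^{-az}R_K\big)^{(n)}(x_{n+1})=\frac{1-r}{n+1}\big((z-1)e^{-az}\big)^{(n+1)}(x_{n+1}),\qquad n\ge0.
$$

This prescribes each derivative of an entire function at a different point, which is the Abel–Gontcharoff problem. Its basic polynomials are $Q_0=1$ and

$$
Q_n(z)=\int_{x_1}^zdt_1\int_{x_2}^{t_1}dt_2\cdots\int_{x_n}^{t_{n-1}}dt_n.
$$

They satisfy $\mathcal I_{K,\theta}Q_n=z^n/n!$. We subtract the constant $1-r$ from $R_K$ and apply Lemma 2, to obtain

$$
h_K(z)=\sum_{n=0}^\infty P(0,\dots,0,n+1)z^n=(1-r)\,a\sum_{n=0}^\infty\frac{(-a)^n(1-x_{n+1})}{n+1}\,e^{a(z-x_{n+1})}Q_n(z). \tag{17}
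$$

The series converges for all $z$, and has the same form for every $K$. For $K=2$, it gives the whole boundary function $g_0=1-r+zh_2$.

The next result, proved in Appendix C, shows that no algebraic expression of the kind found in [20] can replace (15). Recall that a power series is D-finite if its partial derivatives span a finite-dimensional space over the rational functions. Every algebraic power series is D-finite [10].

**Theorem 2.** *For every choice of parameters satisfying (1), the PGF $G$ is not D-finite. In particular, it is not algebraic.*

### 3.2. Mean Queue Lengths and Tail Probabilities

While all servers are busy, clients enter service from level $k\ge2$ at the mean rate $h_k(\mathbf 1)=R_k(\mathbf 1)-R_{k+1}(\mathbf 1)$. Thus $h_k(\mathbf 1)/r$ is the fraction of delayed clients who are at level $k$ when their service begins. In particular, a delayed arrival at the lowest level is served before deteriorating with probability $h_K(1)/r_K$, which is given by (17).

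Let $L_k$ be the wait-conditional mean queue length at level $k$. Differentiating (6) at $\mathbf z=\mathbf 1$ gives, successively for $k=K,\dots,2$,

$$
L_k=\frac1{\theta_k}\Big[r_k+\sum_{i>k}\theta_{ik}L_i-h_k(\mathbf 1)\Big],\qquad\text{and then}\quad L_1=\frac r{1-r}-\sum_{k\ge2}L_k. \tag{18}
$$

Geometric decay for the highest level was established in [18] for the version of the model studied there. In the present model, the constant is also explicit.

**Theorem 3.** *Assume (1), and let $\theta_{\min}=\min_{k\ge2}\theta_k$. For every $\eta\in(\varphi(\theta_{\min}),1)$, as $\ell\to\infty$,*

$$
P(\ell,n_2,\dots,n_K)=(1-r)r^\ell\bigg[e^{-\alpha/r}\prod_{k=2}^K\frac{a_k^{n_k}}{n_k!}+O(\eta^\ell)\bigg]. \tag{19}
$$

*The absolute errors in the bracket remain $O(\eta^\ell)$ when summed over $n_2,\dots,n_K$.*

The proof is in Appendix C. It follows that the highest-priority marginal is asymptotic to $(1-r)e^{-\alpha(1-r)/r}r^\ell$. With fixed priorities, the decay ratio is $r_1$. Under (1), arbitrarily slow deterioration raises it to $r$.

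### 3.3. Abandonment

Suppose that each waiting client also leaves at a common rate $\gamma>0$. Now any $r>0$ and any $\theta_{kj}\ge0$ are allowed. The probability $P_{\rm NW}$ is that of the M/M/$c$ queue with exponential abandonment, and

$$
\frac1{P_0}=\sum_{n\ge0}\prod_{i=1}^n\frac r{1+i\gamma}.
$$

Redefine $\theta_k=\gamma+\sum_{j<k}\theta_{kj}$ for $k\ge2$, and form $a_k$, $B_k$, $D_k$ and $\Lambda_k$ with these values.

Let $\varphi_0=1$. For $j\ge1$, let $\varphi_j(s)$ be the Laplace transform of the time until a service opportunity finds the queue empty, starting from $j-1$ waiting clients. For $s>0$, it is the $j$-th moment of the density on $(0,1)$ proportional to

$$
u^{1/\gamma-1}(1-u)^{s/\gamma-1}e^{-ru/\gamma}. \tag{20}
$$

Define $\varphi_j(D_k+s)$ as in (11), using the law of this passage time, and set

$$
\widetilde{\mathcal A}_{k,s}f=\sum_{j=0}^\infty\frac1{j!}\,\varphi_j(D_k+s)\big(e^{-\Lambda_k}S_k^jf\big).
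$$

**Theorem 4.** *For the model with a common abandonment rate $\gamma>0$, each $\widetilde{\mathcal A}_{k,s}$ with $s\ge0$ is a bijection of $\mathcal E_k$. Its inverse is the factorially convergent series (D.3). Starting from $G_{K+1}=R_{K+1}=P_0$, we have, for $k=K,\dots,2$,*

$$
R_k=\widetilde{\mathcal A}_{k,\theta_k}^{-1}\Delta_k\widetilde{\mathcal A}_{k,0}\big(z_kR_{k+1}-G_{k+1}\big),\qquad G_k=G_{k+1}+z_k(R_k-R_{k+1}). \tag{21}
$$

The proof is in Appendix D. The function $G_2$ contains all the probabilities with $n_1=0$. The balance equation at $\mathbf n$ expresses $P(\mathbf n+\mathbf e_1)$ through finitely many probabilities whose first index is at most $n_1$. Hence (21) determines the whole joint PMF.

## 4. Interpolation Method

We return to assumption (1). The scalar series of Section 3.1 has a counterpart at level $k$ whenever $B_k$ is diagonalizable. This is so, for example, if the $\theta_i$ are distinct, or if all upgrades lead directly to level 1.

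Choose linear coordinates $\boldsymbol\omega=(\omega_k,\dots,\omega_K)$ such that $D_k\omega_i=\theta_i\omega_i$. Let $f^{(\mathbf m)}$ denote a mixed derivative in these coordinates, and put $x_{\mathbf m}=\varphi(s+\sum_im_i\theta_i)$. Taylor's theorem turns (12) into

$$
\mathcal I_{k,s}f=\sum_{\mathbf m}f^{(\mathbf m)}(x_{\mathbf m}\mathbf 1)\frac{\boldsymbol\omega^{\mathbf m}}{\mathbf m!},
$$

where each derivative is evaluated at $\mathbf z=x_{\mathbf m}\mathbf 1$. Applying this to a monomial, and using Lemma 2, we obtain on $\mathcal E_k$

$$
\mathcal I_{k,s}^{-1}\sum_{\mathbf m}c_{\mathbf m}\frac{\boldsymbol\omega^{\mathbf m}}{\mathbf m!}=\sum_{\mathbf m}c_{\mathbf m}Q_{\mathbf m},\qquad
Q_{\mathbf m}=\frac{\boldsymbol\omega^{\mathbf m}}{\mathbf m!}-\sum_{\mathbf j\le\mathbf m,\ \mathbf j\ne\mathbf m}\frac{\boldsymbol\omega(x_{\mathbf j}\mathbf 1)^{\mathbf m-\mathbf j}}{(\mathbf m-\mathbf j)!}\,Q_{\mathbf j}. \tag{22}
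$$

The series is summed by total degree. The $Q_{\mathbf m}$ are multi-variate Gontcharoff polynomials.

Diagonalization is not needed for computation. Evaluate (15) from right to left, and discard the terms of total degree above $N$ after each operation. Since $I-\mathcal I_{k,s}$ lowers the degree, every inverse (13) becomes a finite sum. Denote the resulting coefficients by $P^{(N)}$.

**Theorem 5.** *Fix $K$, the upgrade rates, $\ell\ge0$ and $\varepsilon\in(0,1)$. There is a constant $C$ such that, for all $N\ge1$ and all arrival rates satisfying (1),*

$$
\sum_{n_2,\dots,n_K}\big|P^{(N)}(\ell,n_2,\dots,n_K)-P(\ell,n_2,\dots,n_K)\big|\le C(1-r)\varepsilon^N.
$$

*The same bound holds for the coefficients of each $R_k$, and hence for the means (18).*

The proof is in Appendix A. The degree needed for a given accuracy thus stays bounded as $r\to1$, whereas a truncation of the state space must grow like $1/(1-r)$ to retain most of the probability. The constant $C$ does depend on the upgrade rates, and no uniformity is claimed as they tend to zero.

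## 5. Numerical Tests

The following checks are illustrations, and play no part in the proofs.

### 5.1. Light-Traffic Test

When $r_K\to0$, a level-$K$ arrival is alone at its level. It finds a geometric number $n$ of other clients, and is served before deteriorating if $n+1$ successive busy periods end first. This has probability $(1-r)x_1/(1-rx_1)$. The leading term of (17) gives $(1-r)(1-x_1)/\theta$. The two agree, because $(1-x_1)(1-rx_1)=\theta x_1$.

### 5.2. Aggregation and Balance Tests

Take $K=2$, $r_1=0$, $r_2=1/2$ and $\theta_2=1$, so that $P(0,0)=1/2$. Formula (15), with $\ell=0$ and $\ell=1$, gives the following values.

| $P(0,1)$ | $P(0,2)$ | $P(1,0)$ | $P(1,1)$ |
|---|---|---|---|
| 0.129824 | 0.022721 | 0.120176 | 0.051839 |

We find that $P(0,1)+P(1,0)=0.250000=(1-r)r$, as the geometric total requires. The balance equation at $(0,1)$ reads $\tfrac52P(0,1)=\tfrac12P(0,0)+P(1,1)+P(0,2)$, and both sides equal $0.324560$.

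### 5.3. Tail Test

In the same example, we continue the values to larger $\ell$ by means of (2). The ratio of $P(\ell,0)$ to the leading term of (19) is $1.307$, $1.097$, $1.036$ and $1.014$ for $\ell=1,2,3,4$.

## 6. Conclusions

The joint queue-length distribution has been found for the non-preemptive M/M/$c$ priority queue with a common service rate, any number of levels, and independent upgrades out of every lower level. The product structure of the fixed-priority problem persists in operator form, although the PGF ceases to be D-finite. Abandonment at a common rate can be included. Downgrades, and service or abandonment rates that depend on the level, generally prevent the aggregation behind (8). They are not covered here.

## Appendix A. Convergence of the Series

Fix $\beta\in(0,\theta_{\min})$. Choose $v_2,\dots,v_K\ge1$ successively so that

$$
(\theta_i-\beta)v_i\ge\sum_{2\le j<i}\theta_{ij}v_j.
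$$

Then $B_k\mathbf v\ge\beta\mathbf v$ for every $k$, where $\mathbf v=(v_k,\dots,v_K)$. The matrix $e^{-tB_k}$ is non-negative, so differentiating $e^{\beta t}e^{-tB_k}\mathbf v$ shows that $e^{-tB_k}\mathbf v\le e^{-\beta t}\mathbf v$.

For $f=\sum_{\mathbf m} f_{\mathbf m}\mathbf z^{\mathbf m}$ and $\sigma>0$, define

$$
|f|_n=n!\sum_{|\mathbf m|=n}|f_{\mathbf m}|\,\mathbf v^{\mathbf m},\qquad\|f\|_\sigma=\sup_{n\ge0}\sigma^{-n}|f|_n.
$$

The series with $\|f\|_\sigma<\infty$ form a Banach space, and $\mathcal E_k$ is the union of these spaces. Convergence in any of the norms implies locally uniform convergence. Direct calculation on monomials gives

$$
|S_kf|_n\le|f|_{n+1},\qquad|\Delta_kf|_n\le|f|_{n+1},\qquad\|fg\|_{\sigma+\tau}\le\|f\|_\sigma\|g\|_\tau. \tag{A.1}
$$

The first bound also holds for each individual partial derivative.

The substitution $\mathbf z\mapsto e^{-tB_k}\mathbf z$ multiplies $|f|_n$ by at most $e^{-n\beta t}$. Also, $1/\varphi(s)=1+s+r(1-\varphi(s))\ge1+s$. Hence (11) gives

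$$
|\varphi(D_k+s)f|_n\le\varphi(n\beta)|f|_n\le\xi_n|f|_n,\qquad\xi_n\equiv\frac1{1+n\beta}. \tag{A.2}
$$

*Proof of Lemma 2.* Put $V=\mathcal I_{k,s}-I$. By (A.1), (A.2) and $\xi_n\le1$,

$$
|Vf|_n\le\xi_n\sum_{j\ge1}\frac{|f|_{n+j}}{j!}. \tag{A.3}
$$

Since $\xi_n$ is decreasing, induction on $p$ yields

$$
|V^pf|_n\le\|f\|_\sigma\,\sigma^n(e^\sigma-1)^p\,\xi_n\xi_{n+1}\cdots\xi_{n+p-1}.
$$

Using $1+i\beta\ge(1+i)\min(1,\beta)$, we conclude that

$$
\|V^pf\|_\sigma\le\frac1{p!}\Big(\frac{e^\sigma-1}{\min(1,\beta)}\Big)^p\|f\|_\sigma. \tag{A.4}
$$

Thus $I+V$ has the bounded inverse $\sum_p(-V)^p$, for every $\sigma$. Multiplication by $e^{-\Lambda_k}$ is a bijection of $\mathcal E_k$, and (13) follows.

Let $\Pi_N$ denote truncation at total degree $N$. For $0<\varepsilon<1$,

$$
\|f-\Pi_Nf\|_{\sigma/\varepsilon}\le\varepsilon^{N+1}\|f\|_\sigma. \tag{A.5}
$$

Since $(I+V)^{-1}$ is bounded for $\|\cdot\|_{\sigma/\varepsilon}$, it may be applied term by term. ∎

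*Proof of Theorem 5.* For fixed $\ell$, formula (15) starts from the constant $1-r$ and applies finitely many operations. These are addition, multiplication by $z_k$ or $e^{\pm\Lambda_k}$, and the operators $\Delta_k$, $\mathcal U$, $\varphi(D_k)$ and $\mathcal I_{k,s}^{\pm1}$.

The $a_i$ are bounded uniformly in the arrival rates, since $r<1$. By (A.1), (A.2) and (A.4), there is a constant $d$ such that each operation is bounded from $\|\cdot\|_\tau$ to $\|\cdot\|_{\tau+d}$, for every $\tau$. These bounds and $d$ are independent of the arrival rates. Every exact intermediate function therefore satisfies $\|f\|_\sigma\le C_1(1-r)$, for fixed $\sigma$ and $C_1$.

Suppose that an operation $\mathcal O$ is applied to an approximation $\hat f$ of $f$, and the result is truncated. The new error is

$$
\Pi_N\mathcal O(\hat f-f)-(I-\Pi_N)\mathcal Of.
$$

The projection $\Pi_N$ has norm at most one, and (A.5) bounds the second term. Induction over the operations shows that the final error has norm at most $C_2(1-r)\varepsilon^N$, for some index $\tau$ independent of $N$ and of the arrival rates. The theorem follows because $\sum_{\mathbf m}|f_{\mathbf m}|\le e^\tau\|f\|_\tau$. ∎

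## Appendix B. Multi-Variate PGF

Fix $k$, and write $D=D_k$ and $X=\varphi(D)$. On the homogeneous polynomials of each degree, the matrix $X$ commutes with $D$ and satisfies

$$
(I-X)(I-rX)=XD. \tag{B.1}
$$

Call $U(x,\mathbf w)$ *admissible* if it is holomorphic for $|x|<1/r$ and all $\mathbf w$. Write $U=\sum_jx^jU_j(\mathbf w)$, and define

$$
[U]_s=\sum_{j\ge0}\varphi(D+s)^jU_j.
$$

This is understood as a formal power series in $\mathbf w$. In each degree the sum converges absolutely, by (A.2) and because $1/r>1$. Three rules hold:

1. $[xU]_0=X[U]_0$ and $[DU]_0=D[U]_0$.
2. $[f(x\mathbf 1+\mathbf w)]_s=\mathcal I_{k,s}f(\mathbf w)$ for $f\in\mathcal E_k$.
3. $[w_kU]_0=w_k[U]_{\theta_k}$.

The first rule is immediate, and the second is Taylor's theorem. For the third, note that every upgrade from level $k$ enters the merged block, so that $(B_k\mathbf w)_k=\theta_kw_k$. Hence $(e^{-tB_k}\mathbf w)_k=e^{-\theta_kt}w_k$, and (11) gives $X(w_kf)=w_k\,\varphi(D+\theta_k)f$.

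**Lemma 3.** *Suppose that $\Gamma$ is admissible, that $f,\tilde f\in\mathcal E_k$, and that*

$$
\mathcal K_k\Gamma=f(x\mathbf 1+\mathbf w)-x\tilde f(x\mathbf 1+\mathbf w).
$$

*Then $f=\mathcal M_k\tilde f$.*

*Proof.* By (3), we have $D\Lambda_k(\mathbf w)=\sum_{i\ge k}r_iw_i$. Hence the admissible function $F=e^{-\Lambda_k(x\mathbf 1+\mathbf w)}\Gamma$ satisfies

$$
\big\{(1-x)(1-rx)-xD\big\}F=(e^{-\Lambda_k}f)(x\mathbf 1+\mathbf w)-x\,(e^{-\Lambda_k}\tilde f)(x\mathbf 1+\mathbf w). \tag{B.2}
$$

Apply $[\,\cdot\,]_0$. The left-hand side vanishes, by rule 1 and (B.1). By rules 1 and 2, the right-hand side becomes $\mathcal A_{k,0}f-X\mathcal A_{k,0}\tilde f$. Lemma 2 completes the proof. ∎

*Proof of (16).* Take $f\in\mathcal E_k$ and $U=(e^{-\Lambda_k}f)(x\mathbf 1+\mathbf w)$. Apply $[\,\cdot\,]_0$ to the identity $(x+w_k)U-xU=w_kU$. The three rules give

$$
\mathcal A_{k,0}(z_kf)-X\mathcal A_{k,0}f=w_k\,\mathcal A_{k,\theta_k}f,
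$$

with both sides evaluated at $\mathbf w$. Since $X\mathcal A_{k,0}=\mathcal A_{k,0}\mathcal M_k$, this is (16). ∎

*Proof of Theorem 1.* By Lemma 1, we may apply Lemma 3 to (8). This gives $G_k=\mathcal M_kR_k$ for $k=2,\dots,K$. The same relation is trivial for $k=K+1$.

The function $h_k$ cancels from $z_kR_k-G_k$, so that (5) gives

$$
z_kR_k-G_k=z_kR_{k+1}-G_{k+1}. \tag{B.3}
$$

Consequently, $(z_k-\mathcal M_k)R_k=(z_k-\mathcal M_{k+1})R_{k+1}$. Applying $\mathcal A_{k,0}$ and using (16), we obtain

$$
z_k\,\mathcal A_{k,\theta_k}R_k=\mathcal A_{k,0}(z_k-\mathcal M_{k+1})R_{k+1}.
$$

Hence $R_k=\mathcal T_kR_{k+1}$. Since $R_{K+1}=1-r$ and $g_0=G_2$, this proves the last sentence of the theorem, and (15) for $\ell=0$.

For $i\ge1$, the balance equations (2) with $n_1=i$ read

$$
g_{i+1}+\mathcal Lg_i+\mathcal Ug_{i-1}=0,\qquad\mathcal L=-1-r+\sum_{j\ge2}r_jz_j-D_2.
$$

Put $\Gamma_\ell=\sum_{i>\ell}x^{i-\ell-1}g_i$. Multiplying by $x^{i-\ell}$ and summing over $i>\ell$ gives

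$$
(I+x\mathcal L+x^2\mathcal U)\Gamma_\ell=g_{\ell+1}-x\,\mathcal Ug_\ell.
$$

Now substitute $\mathbf z=x\mathbf 1+\mathbf w$. Since $(B_2\mathbf 1)_i=\theta_{i1}$, the operator $D_2$ in the variables $\mathbf z$ equals $D_2$ in the variables $\mathbf w$ plus $x(\mathcal U-r_1)$. The operator on the left therefore becomes $\mathcal K_2$.

By Lemma 1, the function $\Gamma_\ell$ is admissible, and $g_{\ell+1}$ and $\mathcal Ug_\ell$ belong to $\mathcal E_2$. Lemma 3 gives $g_{\ell+1}=\mathcal M_2\,\mathcal Ug_\ell$, and (15) follows by induction. ∎

## Appendix C. Singularities of the PGF

*Proof of Theorem 2.* We use the notation of Section 3.1, and first show that

$$
h_K(z)=\int_{[0,a]}e^{yz}\,\nu(dy) \tag{C.1}
$$

for a finite non-negative measure $\nu$. The argument adapts the distributional form of Little's law [5].

Serve level $K$ in order of arrival, which does not affect the law of the queue lengths. The coefficient of $z^n$ in $h_K$ is the rate at which clients enter service from level $K$ and leave $n$ others behind. Tag a stationary level-$K$ arrival, and let $T$ be the time it spends at that level.

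A later level-$K$ arrival can affect the tagged client only after being upgraded. Regard the later arrivals as a Poisson process indexed by their scheduled upgrade times, and marked by their arrival times. Conditionally on all other inputs, $T$ is a stopping time for this process, and the way in which the tagged client leaves level $K$ is known at time $T$. By the strong Markov property, the number of later arrivals still at level $K$ is then conditionally Poisson with mean

$$
Y=\int_0^Tr_Ke^{-\theta(T-u)}\,du\le a.
$$

Thus $h_K(z)=r_K\,\mathsf E\big[e^{Y(z-1)};\ \text{served from level }K\big]$, which proves (C.1).

Write $e^{-aw}G(x,\dots,x,x+w)=\sum_nF_n(x)w^n$, so that $F_0=(1-r)/(1-rx)$. For $k=K$, the right-hand side of (8) is $(1-r)(1-x)+wh_K(x+w)$. Multiplying (8) by $e^{-aw}$ and using (C.1), we obtain for $n\ge1$

$$
\big\{(1-x)(1-rx)-n\theta x\big\}F_n(x)=(-1)^{n-1}\bigg[\frac{(1-r)(x-1)a^n}{n!}+\int\frac{(a-y)^{n-1}e^{xy}}{(n-1)!}\,\nu(dy)\bigg].
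$$

The quadratic has roots $x_n<1$ and $y_n=1/(rx_n)>1$. The first is not a pole of $F_n$, by Lemma 1. The square bracket is entire, and is strictly positive for real $x>1$. Hence each $F_n$, including $F_0$, is meromorphic with exactly one pole, at $y_n$. These poles are all distinct.

Suppose that $G$ were D-finite. This property is preserved by the invertible linear change of variables $x=z_1$, $w_i=z_i-z_1$. In the new variables, $G$ would therefore satisfy a non-zero linear ordinary differential equation in $x$, with coefficients polynomial in $x$ and $\mathbf w$.

For each of $w_2,\dots,w_{K-1}$ in turn, divide the equation by the largest power of that variable common to its coefficients, and set the variable to zero. Finally, divide out any common power of $w=w_K$. The factor $e^{-aw}$ does not affect an equation in $x$. We arrive at

$$
\Big(\sum_{j\ge0}w^j\mathcal H_j\Big)\sum_{n\ge0}F_n(x)w^n=0,
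$$

where the $\mathcal H_j$ are differential operators in $x$ with polynomial coefficients, and $\mathcal H_0\ne0$.

It follows that $\mathcal H_0F_n=-\sum_{j=1}^n\mathcal H_jF_{n-j}$, which is regular at $y_n$. Since $F_n$ has a pole there, the leading coefficient of $\mathcal H_0$ must vanish at $y_n$. A non-zero polynomial cannot vanish at every $y_n$, and we have a contradiction. ∎

*Proof of Theorem 3.* Choose $\beta<\theta_{\min}$ such that $q=\varphi(\beta)<\eta$. Consider (B.2) with $k=2$, $f=G_2$ and $\tilde f=R_2$. Let $F_{[n]}$ and $U_{[n]}$ be the parts of degree $n$ in $\mathbf w$ of $F$ and of the right-hand side. Then $F_{[0]}=(1-r)e^{-\alpha x}/(1-rx)$. Multiplying (B.2) by $X$ and using (B.1) gives

$$
(X-x)(I-rxX)F_{[n]}=XU_{[n]}.
$$

For $n\ge1$, the norm of $X$ in degree $n$ is at most $q$, by (A.2). Both factors on the left are therefore invertible for $q<|x|<1/(rq)$, with locally uniform bounds independent of $n$. This continues $F_{[n]}$ holomorphically to the disc $|x|<1/(rq)$.

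By (A.1), a shift by $x\mathbf 1$ multiplies $\|\cdot\|_\sigma$ by at most $e^{\sigma|x|}$. Hence $|U_{[n]}|_n\le C\sigma^n$ on bounded sets of $x$, for suitable $C$ and $\sigma$. The maximum principle gives a bound of the same form for $F_{[n]}$ on each smaller disc. Thus $\sum_{n\ge1}F_{[n]}$ is holomorphic for $|x|<1/(rq)$ and all $\mathbf w$.

Since $(e^{-\alpha x}-e^{-\alpha/r})/(1-rx)$ is entire, the function

$$
G(\mathbf z)-\frac{(1-r)\,e^{-\alpha/r}}{1-rz_1}\exp\Big(\sum_{k\ge2}a_kz_k\Big)
$$

extends holomorphically to $\{|z_1|<1/(rq)\}\times\mathbb C^{K-1}$. Apply Cauchy's estimates on $|z_1|=1/(r\eta)$ and $|z_2|=\dots=|z_K|=2$. This gives (19), with an error in the bracket of at most $C\eta^\ell2^{-(n_2+\dots+n_K)}$. ∎

## Appendix D. Derivation with Abandonment

We prove Theorem 4, using the notation of Section 3.3 and writing $D=D_k$. The total queue length has probabilities bounded by $(r/\gamma)^n/n!$, so $G$ is entire and of exponential type. The norms of Appendix A are formed with the redefined $\theta_i$.

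Conditioning on the first transition gives

$$
(1+\gamma j)\varphi_j(s)-(1+r+\gamma j+s)\varphi_{j+1}(s)+r\varphi_{j+2}(s)=0,\qquad j\ge0. \tag{D.1}
$$

For $s>0$, optional stopping shows that this recurrence has only one bounded solution with $\varphi_0=1$. Integrating the derivative of $u^{1/\gamma+j}(1-u)^{s/\gamma}e^{-ru/\gamma}$ over $(0,1)$ shows that the moments of (20) are such a solution. This justifies (20).

Abandonment adds $\gamma\sum_i(1-z_i)\,\partial G/\partial z_i$ to (6). In the coordinates $(x,\mathbf w)$, this term is

$$
\gamma(1-x)\frac{\partial\Gamma}{\partial x}-\gamma\sum_{i\ge k}w_i\frac{\partial\Gamma}{\partial w_i}.
$$

Its second part is absorbed by the redefinition of the $\theta_i$. Put $F=e^{-\Lambda_k(\mathbf w)}\Gamma=\sum_jx^jF_j(\mathbf w)$. The calculation leading to (8), together with (B.3), now gives

$$
\Big\{(1-x)(1-rx)+\gamma x(1-x)\frac{\partial}{\partial x}-xD\Big\}F=e^{-\Lambda_k(\mathbf w)}\big\{w_kR_k-(z_kR_{k+1}-G_{k+1})\big\}, \tag{D.2}
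$$

where $\mathbf z=x\mathbf 1+\mathbf w$ on the right.

Expand both sides in powers of $x$, and replace $x^j$ by $\varphi_j(D)$ acting from the left. In each degree the sums converge absolutely, since $F$ is entire and these operators have norm at most one. On the left, the operator multiplying each $F_j$ vanishes by (D.1). On the right, $\varphi_j(D)\,w_k=w_k\,\varphi_j(D+\theta_k)$, exactly as in rule 3. Hence

$$
z_k\,\widetilde{\mathcal A}_{k,\theta_k}R_k=\widetilde{\mathcal A}_{k,0}(z_kR_{k+1}-G_{k+1}).
$$

Together with (B.3), this yields (21) once invertibility is established.

Put $\alpha_k=\sum_{i\ge k}a_i$ and $\psi_i=\sum_{j\ge0}\alpha_k^j\varphi_{i+j}/j!$. Since $e^{-\Lambda_k}S_kf=(S_k+\alpha_k)(e^{-\Lambda_k}f)$, we have

$$
\widetilde{\mathcal A}_{k,s}f=\sum_{i\ge0}\frac{\psi_i(D+s)S_k^i}{i!}\big(e^{-\Lambda_k}f\big).
$$

The passage times increase stochastically with $j$, so $\varphi_j\le\varphi_1$ for $j\ge1$. Equation (D.1) with $j=0$ then gives $\varphi_1(s)\le1/(1+s)$. As in (A.2), the operators $\psi_0(D+s)-I$ and $\psi_i(D+s)$, for $i\ge1$, therefore have norm at most $e^{\alpha_k}\xi_n$ in degree $n$.

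In every degree, the eigenvalues of $\psi_0(D+s)$ are at least one, so it is invertible there. Its distance from $I$ tends to zero as $n\to\infty$. Its inverse is consequently bounded uniformly in $n$. It follows that

$$
\widetilde V=\psi_0(D+s)^{-1}\sum_{i\ge1}\frac{\psi_i(D+s)S_k^i}{i!}
$$

satisfies (A.3) up to a constant factor. The proof of (A.4) shows that $\widetilde V^p$ has norm at most $C^p/p!$, for each $\sigma$ and a suitable $C$. Therefore $\widetilde{\mathcal A}_{k,s}$ is a bijection of $\mathcal E_k$, with

$$
\widetilde{\mathcal A}_{k,s}^{-1}f=e^{\Lambda_k}\sum_{p=0}^\infty(-\widetilde V)^p\,\psi_0(D+s)^{-1}f. \tag{D.3}
$$

This completes the proof. ∎
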